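\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Loss}{Loss}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}

\title{The minimax cost of learning the weight function in random integration tests of high-dimensional linear hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\ \ A random integration test of a general linear hypothesis on several mean vectors depends on a weight function, and the best weight depends on the unknown covariance matrices. We determine how well it can be chosen from $n$ observations. Over convex classes of weights with $d$ linear parameters, the minimax relative loss in signal-to-noise ratio has the exact order
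$$\min\{d/n,\ d^{1/4}/n^{1/2},\ 1\}.$$
The upper bound is attained by a convex program. It holds for every class, in every dimension, and for arbitrary unequal covariance matrices in a sub-Gaussian factor model. As a result, the asymptotic power of the best weight can be attained whenever $d=o(n^2)$. If $d$ is of order $n^2$, there are classes for which no test attains it. The main tool is a new inequality, which shows that the null variance can be estimated uniformly over any $d$-dimensional cone of positive semidefinite matrices from about $\sqrt d$ observations.

\section{Introduction}

Comparisons of several populations often involve far more variables than observations. Hotelling's statistic and its multi-sample versions are then undefined, and the inverse covariance matrix in them has to be replaced by some other weight matrix. That choice can decide whether a difference is detected. For $\alpha=1,\dots,K$, let $Y_{\alpha1},\dots,Y_{\alpha n_\alpha}$ be independent random samples in $\R^p$ with means $\mu_\alpha$ and covariance matrices $\Sigma_\alpha$, and put $n=\sum_\alpha n_\alpha$. Given a $q\times K$ matrix $G=(g_1,\dots,g_K)$ of rank $q$, the general linear hypothesis testing (GLHT) problem is
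\begin{equation}\label{H}
H_0:\theta=0\quad\text{vs.}\quad H_1:\theta\ne0,\qquad \theta=\sum_{\alpha=1}^K g_\alpha\otimes\mu_\alpha\in\R^{qp}.
\end{equation}
It covers the two-sample problem, one-way MANOVA and tests of contrasts. Multiplying $G$ by a nonsingular matrix does not change \eqref{H}, so we assume that $\sum_\alpha g_\alpha g_\alpha^T/n_\alpha=I_q$.

For two samples, Bai and Saranadasa (1996) and Chen and Qin (2010) used the identity as the weight, and Srivastava et al.\ (2013) used inverse variances. Zhou et al.\ (2017) and Zhang et al.\ (2022) treated \eqref{H} with the identity weight. Jiang et al.\ (2024) obtained a family of weights by integrating squared projections against a weight function. Cao, Qiu and Park (2024) carried this random integration method over to \eqref{H}, and found the asymptotic power for a fixed product density. They closed by asking about other choices of the weight function. Their power formula shows the difficulty: the best choice depends on $\Sigma_1,\dots,\Sigma_K$, which in general cannot be estimated when $p\gg n$.

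Data-driven weights have been studied under structural assumptions. Li et al.\ (2020) choose a spectral regularizer when the covariance matrix is common and $p$ is proportional to $n$. Yang et al.\ (2024) use a linear model for the precision matrix. For two normal samples with a common covariance shape, Wang (2026) studies the cost of learning one direction of a random integration weight. In a spiked model, Wang (2027) finds the maximin power of tests based on a nonnegative quadratic form, with a loss that appears at $p\asymp n^2$ for a fixed number of spikes. For kernel tests, Gretton et al.\ (2012) and Liu et al.\ (2020) maximize an estimated signal-to-noise ratio on a part of the sample. Their guarantees require fewer parameters than observations.

In this article, we treat all convex classes of weight functions at once, with no structure imposed on the covariance matrices. If the weight matrices span a space of dimension $d$, we show that the minimax relative loss from having to learn the weight has the order
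\begin{equation}\label{psi}
\psi(d,n)=\min\Big\{\frac dn,\ \frac{d^{1/4}}{n^{1/2}},\ 1\Big\}.
\end{equation}
Thus the usual parametric cost $d/n$ is correct only up to $d=n^{2/3}$. Beyond this point it grows like the fourth root of $d$, and almost $n^2$ parameters can be tuned at a negligible cost. The reason is that weight matrices are positive semidefinite. A square-root dependence on $d$ was found, up to logarithms, by Amsel et al.\ (2025) for approximating a matrix from adaptively chosen matrix-vector products. Here the observations cannot be chosen, and the argument is different.

Section 2 gives the test procedure and the main results. Section 3 applies them to several classes of weights, and Section 4 concludes. The proofs are in the Appendix.

\section{Test procedure and main results}
\subsection{Test procedure}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\preceq$ for the positive semidefinite order. For a weight measure $\omega$ on $\R^{qp}$, random integration gives
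$$\int(\delta^T\theta)^2\,\omega(d\delta)=\theta^TW\theta,\qquad W=\int\delta\delta^T\omega(d\delta)\succeq0 .$$
Let $\overline Y_\alpha$ and $\widehat\Sigma_\alpha$ be the sample means and the unbiased sample covariance matrices. The estimator $\widehat\theta=\sum_\alpha g_\alpha\otimes\overline Y_\alpha$ has covariance matrix $\Omega=\sum_\alpha g_\alpha g_\alpha^T\otimes\Sigma_\alpha/n_\alpha$. Define $\widehat\Omega$ in the same way from the $\widehat\Sigma_\alpha$. Then
\begin{equation}\label{T}
T(W)=\widehat\theta^{\,T}W\widehat\theta-\tr(W\widehat\Omega)
\end{equation}
is unbiased for $\theta^TW\theta$. The statistic of Cao et al.\ (2024) is the case $W=I_q\otimes(B+aa^T)$ with $B$ diagonal. The null variance of $T(W)$ is $2V(W)\{1+o(1)\}$, where
$$V(W)=\tr(W\Omega W\Omega).$$

Let $\Theta\subset\R^{qp}$ be any nonempty set of alternatives that we wish to detect. For $W\ne0$, put
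$$s(W)=\inf_{\theta\in\Theta}\theta^TW\theta,\qquad e(W)=\frac{s(W)}{\{2V(W)\}^{1/2}},\qquad \varrho(W)=\frac{\|\Omega^{1/2}W\Omega^{1/2}\|}{V(W)^{1/2}} .$$
Here $e(W)$ is the signal-to-noise ratio. If $\varrho(W)\to0$, the smallest power over $\Theta$ of the level $\gamma$ test based on $T(W)$ is
\begin{equation}\label{power}
\Phi\{-z_\gamma+e(W)\}+o(1),
\end{equation}
where $\Phi$ is the standard normal distribution function and $\Phi(-z_\gamma)=\gamma$. This is the power formula of Cao et al.\ (2024). The form needed here is derived in the proof of Theorem \ref{th3}.

A \emph{weight class} is a closed convex cone $\cW$ of positive semidefinite $qp\times qp$ matrices. Its \emph{dimension} $d$ is that of its linear span. Convexity means that mixtures of weight functions are allowed. We assume that $s$ does not vanish on all of $\cW$. Then
$$\cF=\{W\in\cW:\ \theta^TW\theta\ge1\text{ for all }\theta\in\Theta\}$$
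is nonempty, closed and convex. By homogeneity, $e$ is maximized over $\cW$ by the \emph{oracle weight} $W^*=\arg\min_{\cF}V$. We write
$$e^*=e(W^*),\qquad \Loss(W)=1-e(W)/e^* .$$

To choose the weight, reserve the first $4k$ observations of each sample. Following the pairing device of Anderson (1963), form
$$\xi_i=\sum_{\alpha=1}^K(2n_\alpha)^{-1/2}g_\alpha\otimes(Y_{\alpha,2i-1}-Y_{\alpha,2i}),\qquad i=1,\dots,2k .$$
Whatever the means are, these vectors are i.i.d.\ with mean zero and covariance matrix $\Omega$. Define
\begin{equation}\label{What}
\widehat V(W)=\frac1{k^2}\sum_{i=1}^k\sum_{j=k+1}^{2k}(\xi_i^TW\xi_j)^2,\qquad \widehat W=\arg\min_{W\in\cF}\widehat V(W).
\end{equation}
The estimator $\widehat V$ is unbiased for $V$, and \eqref{What} is a convex program of the type used by Gretton et al.\ (2012). If there are several minimizers, we take the one of least Frobenius norm. If there is none, we take a fixed element of $\cF$.

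Let $T'(W)$ be the statistic \eqref{T} computed, with the same $G$, from the remaining $n_\alpha'=n_\alpha-4k$ observations. We calibrate it by the sign randomization of Wang and Xu (2022). From the remaining part of sample $\alpha$, take $h_\alpha=\lfloor n'_\alpha/2\rfloor$ disjoint pairs $(Y,Y')$ and form the vectors $(2h_\alpha n'_\alpha)^{-1/2}g_\alpha\otimes(Y-Y')$. List these vectors, over all samples, as $u_1,u_2,\dots$. With independent random signs $\epsilon_a$, put
$$T^\circ(W)=\sum_{a\ne a'}\epsilon_a\epsilon_{a'}u_a^TWu_{a'} .$$
Our test rejects $H_0$ if $T'(\widehat W)$ exceeds the $(1-\gamma)$-quantile of $T^\circ(\widehat W)$ given the data.

\subsection{Main results}

In limit statements $n\to\infty$, while $K$, $q$ and $\gamma\in(0,1)$ are fixed. The dimension $p$, the populations, $\cW$ and $\Theta$ may vary with $n$ in any way. We use the following assumptions, in which $\tau,\kappa,L$ are positive constants.
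\begin{enumerate}
\item[(A1)] For every $\alpha$, $n_\alpha\ge\max(4,\tau n)$ and $\Sigma_\alpha$ is positive definite.
\item[(A2)] $\E\{u^T(Y_{\alpha i}-\mu_\alpha)\}^4\le\kappa(u^T\Sigma_\alpha u)^2$ for all $u\in\R^p$.
\item[(A3)] $Y_{\alpha i}=\mu_\alpha+\Gamma_\alpha Z_{\alpha i}$, where $\Gamma_\alpha$ is any matrix with $\Gamma_\alpha\Gamma_\alpha^T=\Sigma_\alpha$. The components $z$ of $Z_{\alpha i}$ are independent, with $\E z=0$, $\E z^2=1$ and $\E\exp(z^2/L^2)\le2$.
\item[(A4)] $\varrho(W^*)\to0$.
\end{enumerate}

\begin{remark}
Assumption (A3) implies (A2). It is used for the optimality of $\widehat W$, but not for the level of the test. Assumption (A4) is implied by the trace condition of Cao et al.\ (2024), and is imposed on the oracle weight alone. Its only role is to make \eqref{power} valid at $W^*$.
\end{remark}

We first study $\widehat V$. A net of $\cW$ has $e^{Cd}$ points, whereas for a weight of low rank the deviation probability of $\widehat V(W)$ is no smaller than $e^{-Ck}$. A union bound therefore requires $k\gtrsim d$. Four lemmas on Gaussian quadratic forms reduce this to $k\gtrsim\sqrt d$.

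In these lemmas, $x,x_1,x_2,\dots$ are independent standard normal vectors and $X,X_1,X_2,\dots$ are independent standard normal matrices, of the sizes required by the context. The letter $C$ denotes absolute constants. Further, $D\ge1$ is an integer, and $t$ ranges over a set with at most $e^D$ elements. For symmetric $A$, put $[A]=x^TAx-\tr A$.

\begin{lemma}\label{l1}
(i) For symmetric matrices $A_t$,
$$\E\max_t|[A_t]|\le C\big(\sqrt D\max_t\|A_t\|_F+D\max_t\|A_t\|\big).$$
(ii) If $0\preceq A_t\preceq\bar A_t$, then
$$\E\max_t x^TA_tx\le\max_t\tr A_t+\E\max_t|[\bar A_t]|+C\sqrt D\max_t\|\bar A_t\|_F .$$
\end{lemma}

Part (ii) is where positivity enters. It transfers a bound from the $\bar A_t$, which will lie in a linear space, to arbitrary matrices below them.

For $Q\succeq0$, let $\lambda_1(Q)\ge\lambda_2(Q)\ge\cdots$ be its eigenvalues, followed by zeros. Put $l_0=\lfloor\log_2D\rfloor$ and $I_l=\{2^l,\dots,2^{l+1}-1\}$. Define $\bar\lambda_i(Q)=\lambda_{2^l}(Q)$ for $i\in I_l$, $0\le l\le l_0$, and $\bar\lambda_i(Q)=0$ for larger $i$. By monotonicity,
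\begin{equation}\label{bar}
\bar\lambda_i(Q)\ge\lambda_i(Q)\quad(i\le D),\qquad\sum_i\bar\lambda_i(Q)^2\le2\|Q\|_F^2 .
\end{equation}
For symmetric $P$, define
$$\eta(P,Q)=\sum_i\bar\lambda_i(Q)(x_i^TPx_i-\tr P),\qquad \chi_X(P,Q)=\tr(QXPX^T)-\tr P\,\tr Q .$$
The form $\chi_X$ is bilinear, and we use it for all symmetric $Q$.

\begin{lemma}\label{l2}
Let $\cL$ be a linear space of symmetric matrices with $\dim\cL\le D$. Then $\E\sup|\eta(P,Q)|\le C\sqrt D$, where the supremum is over all $P\in\cL$ and $Q\succeq0$ with $\|P\|_F\le1$ and $\|Q\|_F\le1$.
\end{lemma}

\begin{lemma}\label{l3}
Let $\dim\cL\le D$, $0\preceq P_t\preceq\bar P_t\in\cL$, $\|\bar P_t\|_F\le1$ and $Q_t\succeq0$. Then
$$\E\max_t|\chi_X(P_t,Q_t)|\le C\sqrt D\max_t\|Q_t\|_F+C\,\E\max_t|\eta(Q_t,P_t)| .$$
If the $Q_t$ also lie in a linear space of dimension at most $D$, the last term can be omitted.
\end{lemma}

Lemma \ref{l3} is an analogue, for quadratic forms, of the inequality of Chevet (1978). It separates the eigenvectors of $P_t$ from those of $Q_t$. Repeated use of it gives the following bounds.

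\begin{lemma}\label{l4}
Let $\dim\cL\le d\le k^2$ and $r=\lceil\sqrt d\,\rceil$. Let $\cN\subset\cL$ consist of at most $81^d$ matrices $W\succeq0$ with $\|W\|_F\le1$. If $X_1,\dots,X_4$ have $k$ rows, then
\begin{align}
\E\max_{W\in\cN}|\langle X_1WX_2^T,X_3WX_4^T\rangle|&\le Ck\sqrt{rk},\label{four}\\
\E\max_{W\in\cN}|\langle X_1W,X_3W\rangle|&\le C\sqrt{rk}.\label{two}
\end{align}
\end{lemma}

These lemmas give ratio-consistency of $\widehat V$, uniformly over the class. Let
$$\Delta=\sup_{W\in\cW,\,W\ne0}\Big|\frac{\widehat V(W)}{V(W)}-1\Big| .$$

\begin{theorem}\label{th1}
Under (A1) and (A3), for every weight class of dimension $d\le k^2$,
$$\E\Delta\le C_L\,d^{1/4}k^{-1/2},$$
where $C_L$ depends only on $L$.
\end{theorem}

\begin{remark}
Both positivity and linearity are needed. Suppose that $qp>2k$, and let $v\ne0$ be orthogonal to $\xi_1,\dots,\xi_{2k}$. Then $\widehat V$ vanishes at $vv^T$, and at $av^T+va^T$ for any fixed $a\ne0$. Hence neither the nonconvex family $\{vv^T\}$ nor the indefinite linear family $\{av^T+va^T\}$ obeys the theorem, although each has only $qp$ parameters.
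\end{remark}

Next we give the minimax cost of learning the weight, with $\psi$ as in \eqref{psi}.

\begin{theorem}\label{th2}
(i) Under (A1) and (A3), for every weight class of dimension $d$ and every $\Theta$,
$$\E\Loss(\widehat W)\le C_L\,\psi(d,k).$$
In particular, $k=\lfloor\min_\alpha n_\alpha/4\rfloor$ gives $\E\Loss(\widehat W)\le C_{L,\tau}\,\psi(d,n)$.

(ii) For every $G$, all sample sizes and every $d\ge2$, there are $p$, $\Theta$ and a weight class $\cW$ of dimension at most $d$ with the following property. Every rule $\widetilde W\in\cW\setminus\{0\}$ based on all $n$ observations satisfies
$$\sup_\Sigma\E\Loss(\widetilde W)\ge c\,\psi(d,n).$$
Here $c>0$ is absolute, and the supremum is over centred normal populations with a common covariance matrix $\Sigma$ whose eigenvalues lie in $[1/4,9/4]$.
\end{theorem}

We now turn to the level and the power of the test. The selected weight need not give a normal limit, so we use the following form of the Lindeberg principle.

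\begin{lemma}\label{l5}
Let $v_a$ be finitely many independent centred vectors with covariance matrices $\Omega_a$, such that $\E(u^Tv_a)^4\le\kappa(u^T\Omega_au)^2$ for all $u$. Suppose that $\Omega_a\preceq\varepsilon\Omega_0$, where $\Omega_0=\sum_a\Omega_a$, and let $\xi\sim N(0,\Omega_0)$. If $A$ is symmetric and $b^2=\tr(A\Omega_0A\Omega_0)$, then
$$\Big|\E\exp\Big(\mathrm i\sum_{a\ne a'}v_a^TAv_{a'}\Big)-\E\exp\big(\mathrm i\{\xi^TA\xi-\tr(A\Omega_0)\}\big)\Big|\le C_\kappa\sqrt\varepsilon\,(b+b^3).$$
\end{lemma}

\begin{theorem}\label{th3}
Assume (A1), (A2) and $k=o(n)$.

(i) Under $H_0$, the rejection probability tends to $\gamma$, whatever $p$ and $d$ are.

(ii) Assume also (A3) and $d=o(k^2)$. Then $e(\widehat W)/e^*\to1$ in probability. If $e^*\to\infty$, the power tends to one uniformly over $\Theta$. Under (A4),
$$\inf_{\theta\in\Theta}P_\theta(\text{reject }H_0)\ge\Phi(-z_\gamma+e^*)-o(1).$$
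\end{theorem}

Whenever $d=o(n^2)$, the choice $k=\lceil d^{1/4}n^{1/2}\rceil$ satisfies both conditions on $k$. The test then does as well as one that knows $\Sigma_1,\dots,\Sigma_K$, uses the oracle weight, and reserves no observations. The last theorem shows that the range $d=o(n^2)$ cannot be enlarged, even by tests that are not of the form \eqref{T}.

\begin{theorem}\label{th4}
Suppose that $\liminf d/n^2>0$. There are $p$, $\Theta$, weight classes of dimension at most $d$, and sets $\mathcal S$ of covariance matrices with eigenvalues in $[1/4,9/4]$, with the following properties. For normal populations with a common covariance matrix $\Sigma\in\mathcal S$, (A4) holds uniformly. Moreover, every sequence of tests whose size over $\mathcal S$ is at most $\gamma+o(1)$ satisfies
$$\liminf_{n\to\infty}\ \sup_{\Sigma\in\mathcal S}\Big\{\Phi(-z_\gamma+e^*)-\inf_{\theta\in\Theta}P_{\theta,\Sigma}(\text{reject }H_0)\Big\}>0 .$$
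\end{theorem}

\section{Examples}

In this section we assume (A1) and (A3).

\medskip\noindent\textbf{Dependent weight functions.} Consider weights $I_q\otimes W_0$. If the coordinates of the integration variable are centred and uncorrelated beyond lag $b$, then $W_0$ is banded and $d\le p(b+1)$. The best such weight can be learned when $p(b+1)=o(n^2)$, even though neither $\Sigma_\alpha$ nor its inverse need be close to a banded matrix. More generally, one may prescribe any pattern of $d=o(n^2)$ nonzero entries in any fixed basis. Mixtures of any $d=o(n^2)$ given weight functions can be optimized with no restriction on $p$. For the class of all weight functions, the condition becomes $p=o(n)$.

\medskip\noindent\textbf{Weights for the contrasts.} With unequal covariance matrices, a contrast may be noisy for some variables and precise for others. Weights of the form $I_q\otimes W_0$ cannot use this. Giving each variable its own $q\times q$ weight matrix leads to a class with $d=pq(q+1)/2$, to which the theorems apply.

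\medskip\noindent\textbf{The gain over a fixed weight.} Take the cone generated by the product weights $I_q\otimes(B+aa^T)$, with $a$ in a given subspace of dimension $l$. Then $d\le p+l(l+1)/2$. Let $\Theta=\{-t,t\}^{qp}$, and let the common covariance matrix $\Sigma$ have unit diagonal. Suppose that half of the variables are uncorrelated with all others, and that the rest form uncorrelated blocks of size $b$ with correlation $1/2$ within each block. Weighting only the first half shows that $e^*\ge t^2\sqrt{qp}/2$.

Now let $W_0\succeq I_p$ and $\tr W_0\le12p$. This includes the identity, which is also the inverse-variance weight here, and the weight used in the simulations of Cao et al.\ (2024). Averaging over signs gives $s(I_q\otimes W_0)\le12qpt^2$, while $V(I_q\otimes W_0)\ge q\tr\Sigma^2\ge qpb/8$. Hence $e(I_q\otimes W_0)\le24t^2\sqrt{qp/b}$. Let $b\to\infty$, $t^2=b^{1/4}p^{-1/2}$ and $d=o(n^2)$. By Theorem \ref{th3} and its proof, the smallest power of our test tends to one, while that of each of these fixed weights tends to $\gamma$.

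\section{Concluding remarks}

We have determined the minimax order of the cost of choosing the weight function in random integration tests. It depends on the weight class through its dimension, and involves neither $p$ nor the covariance matrices. It changes form at $d=n^{2/3}$ and stops being negligible at $d\asymp n^2$.

The results have some limits. The lower bounds concern the least favourable classes of each dimension, and a particular class may be easier. The exact order in Theorem \ref{th2} is for the signal-to-noise ratio; for the power itself we have identified the threshold only. The level of the test needs four moments, but our proof of optimality uses sub-Gaussian factors, and we do not know whether four moments suffice there. Finally, the study is theoretical, and the choice of $k$ in small samples calls for numerical work.

\appendix
\section{Technical details}

We use four standard facts.

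\medskip\noindent(F1) \emph{Let $\cB$ be a compact convex set containing $0$ in a space of dimension $d$. There is $\cN_0\subset\cB$ with $|\cN_0|\le9^d$ such that $\sup_{\cB}f\le2\max_{\cN_0}f$ for every seminorm $f$.}

Indeed, take a maximal $1/4$-separated subset of $\cB$ for the norm with unit ball $\cB-\cB$. A volume comparison bounds its size. Also $\cB\subset\cN_0+(\cB-\cB)/4$, so that $\sup_{\cB}f\le\max_{\cN_0}f+\frac12\sup_{\cB}f$.

\medskip\noindent(F2) \emph{For a seminorm $f$, $\E f(X)^4\le C\{\E f(X)\}^4$. If $X$ is $a\times b$, then $P(\|X\|>\sqrt a+\sqrt b+u)\le e^{-u^2/2}$. If the increments of one centred Gaussian process have variances no larger than those of another, then its expected supremum is no larger (the Sudakov--Fernique inequality).}

See Ledoux and Talagrand (1991, Chapter 3) and Foucart and Rauhut (2013, Chapters 8 and 9).

\medskip\noindent(F3) \emph{Let $\zeta$ have independent components as in (A3). For every seminorm $f$ on square matrices, $\E f(\zeta\zeta^T-I)\le C_L\E f(x_1x_2^T)$.}

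This reduction follows Krahmer et al.\ (2014), and we recall the argument. The comparison principle (Ledoux and Talagrand, 1991, Lemma 4.6) concerns independent symmetric sequences $(a_i)$ and $(b_i)$ with $P(|a_i|>u)\le MP(|b_i|>u)$ for all $u>0$ and some $M\ge1$. It states that $\E f(\sum a_iA_i)\le M\E f(\sum b_iA_i)$ for fixed $A_i$. By decoupling (Foucart and Rauhut, 2013, Theorem 8.11), the off-diagonal part of $\zeta\zeta^T$ contributes at most $4\E f(\zeta\zeta'^T)$, where $\zeta'$ is an independent copy. Symmetrization and comparison replace first $\zeta$ and then $\zeta'$ by normal vectors. The diagonal entries $\zeta_i^2-1$ have exponential tails, so the same two steps replace them by $x_{1i}x_{2i}$. Finally, the diagonal part of $x_1x_2^T$ is the average of the matrices $Ux_1x_2^TU$ over diagonal sign matrices $U$, and each of these has the law of $x_1x_2^T$.

\medskip\noindent(F4) \emph{If $v,w$ are independent centred vectors satisfying the moment inequality in (A2), then $\E(v^TAw)^4\le\kappa^2\{\E(v^TAw)^2\}^2$. A sum of independent such vectors satisfies that inequality with constant $\kappa+3$.}

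For the first claim, condition on $w$, and note that Minkowski's inequality gives $\E(w^TBw)^2\le\kappa(\E w^TBw)^2$ for $B\succeq0$. The second follows by expanding the fourth power.

\subsection*{Proof of Lemma \ref{l1}}
For $A\succeq0$ and $u>0$, Lemma 1 of Laurent and Massart (2000) gives
$$P([A]>2\sqrt u\|A\|_F+2u\|A\|)\le e^{-u},\qquad P(-[A]>2\sqrt u\|A\|_F)\le e^{-u}.$$
For (i), apply these bounds to the positive and negative parts of $A_t$, take a union bound and integrate. For (ii), write
$$x^TA_tx=\tr A_t+[\bar A_t]-[\bar A_t-A_t].$$
Since $0\preceq\bar A_t-A_t\preceq\bar A_t$, the second tail bound gives $\E\max_t(-[\bar A_t-A_t])\le C\sqrt D\max_t\|\bar A_t\|_F$. \hfill$\square$

\subsection*{Proof of Lemma \ref{l2}}
Let $y_i$ be the orthogonal projection of $x_ix_i^T-I$ onto $\cL$. In an orthonormal basis of $\cL$, its coordinates are centred and uncorrelated, with variance $2$ and bounded fourth moments. Thus $\E\|y_i\|_F^2\le2D$, $\E\|y_i\|_F^4\le CD^2$, and $\E\langle y_i,y_j\rangle^2\le4D$ for $i\ne j$.

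Put $w_l=2^{-l/2}\sum_{i\in I_l}y_i$, and let $M$ be the Gram matrix of $w_0,\dots,w_{l_0}$. By \eqref{bar},
$$|\eta(P,Q)|=\Big|\sum_l2^{l/2}\lambda_{2^l}(Q)\langle P,w_l\rangle\Big|\le(2\|M\|)^{1/2}.$$
The matrix $\E M$ is diagonal, with entries at most $2D$. The variance of $M_{ll'}$ is at most $4D$ for $l\ne l'$, and that of $M_{ll}$ is at most $C2^{-l}D^2+8D$. Hence
$$\E\|M\|\le2D+\E\|M-\E M\|_F\le2D+C\{D^2+(l_0+1)^2D\}^{1/2}\le CD .$$
This proves the lemma. \hfill$\square$

\subsection*{Proof of Lemma \ref{l3}}
Both sides scale linearly with the $Q_t$, so assume that $\max_t\|Q_t\|_F=1$. Note that $\|P_t\|_F\le1$. Let $U_t$ and $O_t$ be orthogonal matrices of ordered eigenvectors of $P_t$ and $Q_t$. Then
$$\chi_X(P_t,Q_t)=\sum_{i,j}\lambda_i(Q_t)\lambda_j(P_t)\{(O_t^TXU_t)_{ij}^2-1\}.$$
The terms with $\lambda_i(Q_t)\lambda_j(P_t)\le D^{-1/2}$ form a centred quadratic form in $X$, whose matrix has Frobenius norm at most $1$ and operator norm at most $D^{-1/2}$. By Lemma \ref{l1}(i), they contribute at most $C\sqrt D$.

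For the other terms, let $w^t_{ij}=\lambda_i(Q_t)\lambda_j(P_t)$ if this product exceeds $D^{-1/2}$, and $w_{ij}^t=0$ otherwise. Then
$$\sum_{i,j}w^t_{ij}\le\sqrt D\sum_{i,j}(w^t_{ij})^2\le\sqrt D .$$
Also $w_{ij}^t=0$ unless $i,j\le D$, because $\lambda_i(Q_t)\le i^{-1/2}$ and $\lambda_j(P_t)\le j^{-1/2}$. Define the seminorm $|B|_t=(\sum w_{ij}^tB_{ij}^2)^{1/2}$. It remains to bound $\E\max_t|O_t^TXU_t|_t^2$.

There is a compact set $\mathcal E_t$ such that $|\cdot|_t=\sup_{B\in\mathcal E_t}\langle\cdot,B\rangle$. So $\max_t|O_t^TXU_t|_t$ is the supremum of the Gaussian process $\langle X,O_tBU_t^T\rangle$ over all $t$ and $B\in\mathcal E_t$. For two indices, with matrices $(O,B,U)$ and $(O',B',U')$, we have
$$OBU^T-O'B'U'^T=(OB-O'B')U^T+O'(B'-B)U^T+O'(BU^T-B'U'^T).$$
Hence the increments of this process are dominated by those of
$$\sqrt3\,\{\langle X_1,O_tB\rangle+\langle X_2,B\rangle+\langle X_3,BU_t^T\rangle\}.$$
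The Sudakov--Fernique inequality and the moment bound in (F2) now give
\begin{equation}\label{chevet}
\E\max_t|O_t^TXU_t|_t^2\le C\big(\E\max_t|XU_t|_t^2+\E\max_t|X|_t^2+\E\max_t|O_t^TX|_t^2\big).
\end{equation}
Each square on the right is a nonnegative quadratic form in $X$ with trace at most $\sqrt D$. Let $x_i$ denote the rows and $x'_j$ the columns of $X$, each list being extended by independent copies. By \eqref{bar},
\begin{gather*}
|XU_t|_t^2\le\sum_i\bar\lambda_i(Q_t)\,x_i^T\bar P_tx_i,\qquad |X|_t^2\le\sum_i\bar\lambda_i(Q_t)\,x_i^T\Lambda_tx_i,\\
|O_t^TX|_t^2\le\sum_j\bar\lambda_j(P_t)\,x_j'^TQ_tx'_j,
\end{gather*}
where $\Lambda_t=\diag(\lambda_j(P_t)1\{j\le D\})$. The three dominating forms have matrices of Frobenius norm at most $\sqrt2$. After centring, they are $\eta(\bar P_t,Q_t)$, $\eta(\Lambda_t,Q_t)$ and $\eta(Q_t,P_t)$.

Apply Lemma \ref{l1}(ii) to each term on the right of \eqref{chevet}. Both the $\bar P_t$ and the $\Lambda_t$ lie in spaces of dimension at most $D$, so Lemma \ref{l2} bounds the first two terms by $C\sqrt D$. The third is at most $C\sqrt D+\E\max_t|\eta(Q_t,P_t)|$. This proves the inequality. The last assertion follows from one more use of Lemma \ref{l2}. \hfill$\square$

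\subsection*{Proof of Lemma \ref{l4}}
All maxima are over $W\in\cN$. Unless stated otherwise we take $D=5d$, so that $\sqrt D\le Cr\le Ck$. For $Q\succeq0$ with $\|Q\|_F\le1$, let $Q_{(j)}$ be the part of a spectral decomposition belonging to the $j$ largest eigenvalues. Then
$$\tr Q_{(j)}\le\sqrt j,\qquad\|Q-Q_{(j)}\|\le j^{-1/2}.$$
Let $X$ be $X_1$ stacked on $X_2$, let $H$ be $X_3$ stacked on $X_4$, and write $I=I_{2k}$. Below, $P=P(W)$ denotes a nonrandom matrix with $0\preceq P\preceq W$. By Lemma \ref{l3},
\begin{equation}\label{id}
\E\max|\chi_H(P,I)|\le Cr\sqrt k .
\end{equation}

\emph{Step 1: a bound of the right order.} We have $\chi_X(P,Q)=\langle Q,XPX^T-(\tr P)I\rangle$. The Frobenius norm of a symmetric matrix $B$ is at most $\sqrt2\sup|\langle Q,B\rangle|$, the supremum being over $Q\succeq0$ with $\|Q\|_F\le1$. By (F1), at the cost of a factor $2$, we may restrict $Q$ to a set of at most $9^{4k^2}$ matrices. The last assertion of Lemma \ref{l3}, with $t=(W,Q)$ and $D=14k^2$, gives
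\begin{equation}\label{crude}
\E\max\|XPX^T-(\tr P)I\|_F\le Ck,\qquad\text{and so}\qquad\E\max\|X_1PX_2^T\|_F\le Ck .
\end{equation}

\emph{Step 2: large eigenvalues.} We show that if every $P$ has rank at most $k$, then
\begin{equation}\label{top}
\E\max|\chi_X(P,HPH^T)|\le Crk .
\end{equation}
Here $\tr P\le\sqrt k$, so \eqref{crude} gives $\E\max\|HPH^T\|_F\le Ck$. By Lemma \ref{l3}, conditionally on $H$, it suffices to prove that $\E\max|\eta(HPH^T,P)|\le Crk$.

We have $\bar\lambda_j(P)=0$ for $j\ge2k$. Put $R=\sum_j\bar\lambda_j(P)x_jx_j^T$, where $x_j\in\R^{2k}$, and $\sigma=\sum_j\bar\lambda_j(P)\le2\sqrt k$. Direct expansion gives
$$\eta(HPH^T,P)=\chi_H(P,R)-\sigma\chi_H(P,I)+(\tr P)\,\eta(I,P).$$
Given the $x_j$, the matrices $R$ are positive semidefinite and lie in a space of dimension at most $l_0+1\le D$. Moreover, $\|R\|_F\le\sqrt2\,\|(x_1,\dots,x_{2k})\|^2$, and the right side has mean at most $Ck$. So Lemma \ref{l3}, conditionally on the $x_j$, bounds the contribution of the first term by $Crk$. The same bound holds for the second term by \eqref{id}, and for the third by Lemma \ref{l2}. This proves \eqref{top}.

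\emph{Step 3: small eigenvalues.} Let $P=W-W_{(k)}$. Let $Q=Q(W)\succeq0$ be arbitrary nonrandom $2k\times2k$ matrices with $\|Q\|_F\le1$. We show that
\begin{equation}\label{bulk}
\E\max|\chi_X(P,Q)|\le C\sqrt{rk}.
\end{equation}
By Lemma \ref{l3}, it suffices to prove this bound for $\eta(Q,P)=\langle Q,N(\bar\lambda(P))\rangle$, where $N(a)=\sum_ja_j(x_jx_j^T-I)$.

Let $\mathcal A$ be the set of sequences that are constant on each of $I_0,\dots,I_{l_0}$, vanish afterwards, and satisfy $\max_j|a_j|\le k^{-1/2}$ and $\sum_ja_j^2\le2$. It contains every $\bar\lambda(P)$, and it is convex of dimension $l_0+1\le Ck$. Apply (F1) to $\mathcal A$, take a $1/4$-net of the unit sphere of $\R^{2k}$, and apply Lemma \ref{l1}(i) to the resulting $e^{Ck}$ forms $u^TN(a)u$. This gives
$$\E\sup_{a\in\mathcal A}\|N(a)\|\le C(\sqrt k+k\cdot k^{-1/2})\le C\sqrt k .$$
Since $\tr Q_{(r)}\le\sqrt r$, the part $Q_{(r)}$ of $Q$ contributes at most $C\sqrt{rk}$. The remainder $\langle Q-Q_{(r)},N(\bar\lambda(P))\rangle$ is a centred quadratic form, whose matrix has Frobenius norm at most $\sqrt2$ and operator norm at most $(rk)^{-1/2}$. By Lemma \ref{l1}(i), it contributes at most $C(\sqrt d+d/\sqrt{rk})\le Cr$. This proves \eqref{bulk}.

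\emph{Step 4: proof of \eqref{four}.} Write $J(P)=X_1PX_2^T$ and $J'(P)=X_3PX_4^T$. For a $k\times k$ matrix $B$,
$$2\langle J(P),B\rangle=\chi_X(P,\widetilde B),\qquad\widetilde B=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$
With $P_1=W_{(k)}$ and $P_2=W-P_1$, we have
$$\langle J(W),J'(W)\rangle=\langle J(P_1),J'(P_1)\rangle+\langle J(P_2),J'(W)\rangle+\langle J(P_1),J'(P_2)\rangle .$$
For $B=J'(P_1)$, we have $2\widetilde B=HP_1H^T-H_-P_1H_-^T$, where $H_-$ is $X_3$ stacked on $-X_4$. So the first term contributes at most $Crk$, by \eqref{top}. For the second term, condition on $H$ and apply \eqref{bulk} to the positive and negative parts of $\widetilde B$, with $B=J'(W)$. By \eqref{crude}, its contribution is at most
$$C\sqrt{rk}\;\E\max\|J'(W)\|_F\le Ck\sqrt{rk}.$$
The third term is treated in the same way, with $X$ and $H$ interchanged. Since $r\le k$, \eqref{four} follows.

\emph{Step 5: proof of \eqref{two}.} Let $P=W_{(r)}$. Then
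$$\langle X_1W,X_3W\rangle=\tr(X_1P^2X_3^T)+\tr\{X_1(W-P)^2X_3^T\}.$$
The last term is a centred quadratic form, whose matrix has Frobenius norm at most $\sqrt{k/r}$ and operator norm at most $1/r$. By Lemma \ref{l1}(i), it contributes at most $C\sqrt{rk}$. The first term is at most $\|P^{1/2}X_3^TX_1P^{1/2}\|_F$ in absolute value. Since $X_3^TX_1=\E(H^TX\mid X_1,X_3)$, Jensen's inequality allows us to replace $X_3^TX_1$ by $H^TX$. Finally,
$$\|P^{1/2}H^TXP^{1/2}\|_F^2=\chi_X(P,HPH^T)+(\tr P)\chi_H(P,I)+2k(\tr P)^2 .$$
By \eqref{top}, \eqref{id} and $\tr P\le\sqrt r$, the maximum of this expression has mean at most $Crk$. This proves \eqref{two}. \hfill$\square$

\subsection*{Proof of Theorem \ref{th1}}
Let $\Gamma$ be the matrix with column blocks $n_\alpha^{-1/2}g_\alpha\otimes\Gamma_\alpha$. Then $\Gamma\Gamma^T=\Omega$ and $\xi_i=\Gamma\zeta_i$, where $\zeta_i$ has independent components as in (A3), with constant $\sqrt2L$. Also $V(W)=\|\Gamma^TW\Gamma\|_F^2$. The map $W\mapsto\Gamma^TW\Gamma$ is linear and preserves positivity. We may therefore assume that $\Gamma=I$, and it suffices to bound $\sup_{\cB}|\widehat V-V|$, where
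$$\cB=\{W\in\cL:\ W\succeq0,\ \|W\|_F\le1\},\qquad\dim\cL\le d .$$

Let $b$ be the symmetric bilinear form with $b(W,W)=\widehat V(W)-V(W)$. Applying (F1) in each argument gives $\sup_{\cB\times\cB}|b|\le4\max_{\cN_0\times\cN_0}|b|$. For $M=(W+W')/2$,
$$b(W,W')=2b(M,M)-\tfrac12b(W,W)-\tfrac12b(W',W').$$
Hence $\Delta\le12\max_{\cN}|\widehat V-V|$, where $\cN=(\cN_0+\cN_0)/2\subset\cB$ has at most $81^d$ elements.

Put $S=k^{-1}\sum_{i\le k}\zeta_i\zeta_i^T-I$ and $S'=k^{-1}\sum_{i>k}\zeta_i\zeta_i^T-I$. Then
$$\widehat V(W)-V(W)=\tr(W^2S)+\tr(W^2S')+\tr(WSWS').$$
Apply (F3) to the vector formed by stacking $\zeta_1,\dots,\zeta_k$. Summing diagonal blocks is a linear operation, so $\E f(kS)\le C_L\E f(X_1^TX_3)$ for every seminorm $f$. In the same way, $\E f(kS')\le C_L\E f(X_4^TX_2)$. As $S$ and $S'$ are independent, these replacements can be made one after the other. By Lemma \ref{l4},
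$$\E\Delta\le\frac{C_L}{k}\E\max_{\cN}|\langle X_1W,X_3W\rangle|+\frac{C_L}{k^2}\E\max_{\cN}|\langle X_1WX_2^T,X_3WX_4^T\rangle|\le C_L\sqrt{r/k}.$$
Since $r\le2\sqrt d$, the theorem follows. \hfill$\square$

\subsection*{Proof of Theorem \ref{th2}}
(i) Let $B$ and $\widehat B$ be the symmetric bilinear forms of $V$ and $\widehat V$. Put $H=\widehat W-W^*$ and $\delta=V(\widehat W)/V(W^*)-1$. Since $s(W^*)=1\le s(\widehat W)$, we have $\Loss(\widehat W)\le\delta/2$. Since $\cF$ is convex, $B(W^*,H)\ge0$, and thus
\begin{equation}\label{close}
V(H)\le V(H)+2B(W^*,H)=\delta V(W^*).
\end{equation}
If $\Delta\le1/2$, then $\widehat V$ is coercive on $\cF$, the minimum in \eqref{What} is attained, and
\begin{equation}\label{delta}
\delta\le\frac{1+\Delta}{1-\Delta}-1\le4\Delta .
\end{equation}
As the loss is at most one, $\Loss(\widehat W)\le\min(1,2\Delta)$ in all cases. By Theorem \ref{th1}, this proves the claim for $d\ge k^{2/3}$.

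Now let $d<k^{2/3}$. We may assume that $k$ exceeds a constant depending on $L$. Let $\cL$ be the span of $\cW$. Group the pairs $(i,j)$ in \eqref{What} according to $j-i$ modulo $k$. This writes $\widehat V$, and likewise $\widehat B$, as an average of $k$ empirical means, each over $k$ i.i.d.\ pairs. By (F4), $\E(\xi_i^TA\xi_j)^4\le C_LV(A)^2$ for all $A\in\cL$.

We use Theorem 1.1 of Oliveira (2016). It states that if $v_1,\dots,v_k\in\R^d$ are i.i.d.\ with $\E(a^Tv_1)^4\le\kappa\{\E(a^Tv_1)^2\}^2$ for all $a$, and $k\ge C\kappa(d+u)$, then with probability at least $1-2e^{-u}$ we have $k^{-1}\sum_i(a^Tv_i)^2\ge\frac12\E(a^Tv_1)^2$ for all $a$. Take $u=2\log k$ and apply this to each of the $k$ means. We find that $\widehat V\ge V/2$ on $\cL$, except on an event of probability at most $2/k$.

Next let
$$\nu=\sup_{A\in\cL,\,V(A)\le1}\frac{|(\widehat B-B)(W^*,A)|}{V(W^*)^{1/2}} .$$
Summing variances over a $B$-orthonormal basis of $\cL$ gives $\E\nu^2\le C_Ld/k$. When $\widehat V\ge V/2$ on $\cL$, the minimum in \eqref{What} is attained and $\widehat B(\widehat W,H)\le0$. Therefore
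$$\tfrac12\delta V(W^*)\le\widehat V(H)+B(W^*,H)\le(B-\widehat B)(W^*,H)\le\nu\sqrt\delta\,V(W^*),$$
where we used \eqref{close} twice. So $\delta\le4\nu^2$ on this event, and $\E\Loss(\widehat W)\le2\E\nu^2+2/k\le C_Ld/k$.

\medskip
(ii) Put
$$d'=\min(d-1,n^2),\qquad m=\lfloor\min(d',d'^{1/4}n^{1/2})\rfloor,\qquad r=\min(m,\lfloor d'/m\rfloor).$$
Then $1\le r\le m\le n$, $rm+1\le d$ and $m/n\ge\psi(d,n)/4$. Also
\begin{equation}\label{mr}
m^3\le2n^2r .
\end{equation}
This is clear if $r=m$. Otherwise it follows from $m^4\le d'n^2$ and $d'\le2mr$.

Let $p=r+m$ and $\rho=\frac12(r/m)^{1/4}$. For $m\times r$ matrices $A$ and $\beta$, define
\begin{equation}\label{model}
W_A=\begin{pmatrix}I_r&-A^T\\-A&\rho^2I_m\end{pmatrix},\qquad F_\beta=\begin{pmatrix}I_r&\beta^T\\0&I_m\end{pmatrix},\qquad\Sigma(\beta)=F_\beta F_\beta^T .
\end{equation}
If $\|\beta\|\le1/2$, the eigenvalues of $\Sigma(\beta)$ lie in $[1/4,9/4]$. If $\|A\|\le\rho$, then $W_A\succeq0$. Hence
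$$\cW=\{t\,I_q\otimes W_A:\ t\ge0,\ \|A\|\le\rho\}$$
is a weight class of dimension $rm+1$. Let $\Theta$ consist of the first coordinate vector. When all populations are $N(0,\Sigma(\beta))$, we have $\Omega=I_q\otimes\Sigma(\beta)$ and
$$e(t\,I_q\otimes W_A)=\{2q\,v(A)\}^{-1/2},\qquad v(A)=\|F_\beta^TW_AF_\beta\|_F^2 .$$

Suppose that $\|\beta\|\le\rho$, and put $H=\beta-A$ and $M=\rho^2I_m-\beta\beta^T$. Block multiplication gives
$$v(A)=r+2\|H\|_F^2+\|M+H\beta^T+\beta H^T\|_F^2 .$$
Since $\|M\|\le\rho^2\le1/4$,
$$v(A)-v(\beta)\ge2\|H\|_F^2+4\langle M\beta,H\rangle\ge\|H\|_F^2-\tfrac14\|\beta\|_F^2 .$$
Moreover, $v(A)\le(3/2)^4\|W_A\|_F^2\le8r$. The choice $A=\beta$ is allowed, the loss is nonnegative, and $1-\sqrt y\ge(1-y)/2$. It follows that
\begin{equation}\label{lowloss}
\Loss(t\,I_q\otimes W_A)\ge\frac{\|\beta-A\|_F^2-\frac14\|\beta\|_F^2}{16r}\qquad\text{if }\|\beta\|\le\rho .
\end{equation}

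Give $\beta$ i.i.d.\ $N(0,\sigma^2)$ entries, where $\sigma^2=c_1/n$ and $c_1\le1$ is a small absolute constant. The $n\times p$ data matrix has the form $(X_2\beta+X_1,\,X_2)$. So each column of $\beta$ has posterior covariance matrix $(\sigma^{-2}I_m+X_2^TX_2)^{-1}$. Let $\widetilde A$ be the matrix $A$ selected by the rule $\widetilde W$. By Jensen's inequality,
$$\E\|\beta-\widetilde A\|_F^2\ge\frac{rm}{\sigma^{-2}+n}\ge\frac{rm\sigma^2}2 .$$
On the event $\|\beta\|>\rho$, we have $\|\beta-\widetilde A\|_F^2\le4r\|\beta\|^2\le4r\|\beta\|^4/\rho^2$. By (F2) and \eqref{mr}, this event contributes at most
$$Cr(m\sigma^2)^2/\rho^2\le Cc_1rm\sigma^2\le rm\sigma^2/8$$
to the last expectation, if $c_1$ is small. Since $\E\|\beta\|_F^2=rm\sigma^2$, \eqref{lowloss} yields
$$\E\big[\Loss(\widetilde W)1\{\|\beta\|\le\rho\}\big]\ge\frac{m\sigma^2}{16}\Big(\frac12-\frac18-\frac14\Big)\ge\frac{c_1}{512}\,\psi(d,n).$$
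The supremum of the risk over $\|\beta\|\le\rho$ is at least as large. \hfill$\square$

\subsection*{Proof of Lemma \ref{l5}}
Replace the $v_a$ one at a time by independent normal vectors with the same covariance matrices. At step $a$, the sum has the form $R+2v_a^TAw$. Here $w$ is the sum of the other vectors, and $(R,w)$ is independent of $v_a$. In a Taylor expansion, the terms up to order two do not change under the replacement. By (F4), the remainder is at most $C_\kappa\sigma_a^3$, where $\sigma_a^2=\tr(A\Omega_0A\Omega_a)$. Since $\sigma_a^2\le\varepsilon b^2$ and $\sum_a\sigma_a^2=b^2$, the total error is at most $C_\kappa\sqrt\varepsilon\,b^3$.

For normal vectors, the sum equals $\xi^TA\xi-\sum_av_a^TAv_a$, with $\xi=\sum_av_a$. The last sum has mean $\tr(A\Omega_0)$ and variance $2\sum_a\tr(A\Omega_aA\Omega_a)\le2\varepsilon b^2$. This proves the lemma. \hfill$\square$

\subsection*{Proof of Theorem \ref{th3}}
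First consider the test with an arbitrary nonrandom sequence of weights $W\succeq0$, scaled so that $2V(W)=1$, and an arbitrary sequence of means. Put $b=\theta^TW\theta$. For the observations that were not reserved, let $v_a=g_\alpha\otimes(Y_{\alpha i}-\mu_\alpha)/n'_\alpha$. Their covariance matrices sum to a matrix $\Omega'$ with $\Omega\preceq\Omega'\preceq\{1+o(1)\}\Omega$. Expanding \eqref{T} gives
\begin{equation}\label{expand}
T'(W)=\sum_{a\ne a'}v_a^TWv_{a'}+2\theta^TW\sum_av_a+b+O_P(n^{-1}).
\end{equation}
The remainder arises because pairs from the same sample carry the factor $n'_\alpha/(n'_\alpha-1)$. The linear term has variance
$$4\theta^TW\Omega'W\theta\le4b\,\|W^{1/2}\Omega'W^{1/2}\|\le Cb\,\varrho(W)\le Cb .$$

By Lemma \ref{l5} with $\varepsilon=O(1/n)$, the first term of \eqref{expand} has the same limits in law as $\sum_j\lambda_j(N_j^2-1)$. Here the $N_j$ are independent standard normal variables, and the $\lambda_j$ are the ordered eigenvalues of $W^{1/2}\Omega'W^{1/2}$, so that $2\sum_j\lambda_j^2\to1$. Every subsequence has a further subsequence along which $\lambda_j\to a_j$ for all $j$. Along it, the limit is the law of
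$$\sum_{j\ge1}a_j(N_j^2-1)+\Big(1-2\sum_{j\ge1}a_j^2\Big)^{1/2}N_0 .$$
This law has a density and its support is an interval, so its $(1-\gamma)$-quantile is unique. It is standard normal if $\varrho(W)\to0$. Let $\phi$ be its characteristic function.

Let $\phi^\circ$ be the characteristic function of $T^\circ(W)$ given the data. The covariance matrices of the $u_a$ also sum to $\Omega'$. Take a second independent set of signs $\epsilon'_a$. Apply Lemma \ref{l5} to the stacked vectors $(\epsilon_au_a,\epsilon'_au_a)$, with $A=\diag(tW,0)$ and with $A=\diag(tW,-tW)$. This gives $\E\phi^\circ(t)\to\phi(t)$ and $\E|\phi^\circ(t)|^2\to|\phi(t)|^2$. So $\phi^\circ(t)\to\phi(t)$ in probability for every $t$, and the critical value converges in probability to the $(1-\gamma)$-quantile of the limit.

Together with \eqref{expand}, this shows that the rejection probability
\begin{enumerate}
\item[(a)] tends to $\gamma$ if $b\to0$;
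\item[(b)] tends to $1$ if $b\to\infty$;
\item[(c)] equals $\Phi(-z_\gamma+b)+o(1)$ if $\varrho(W)\to0$.
\end{enumerate}
Since the sequences were arbitrary, these statements hold uniformly. The argument also applies with $k=0$, and then (c) gives \eqref{power}.

The weight $\widehat W$ is independent of the remaining observations, and its law does not depend on the means. We may therefore apply (a)--(c) conditionally on $\widehat W$. Statement (a) proves (i).

For (ii), Theorem \ref{th1}, \eqref{close} and \eqref{delta} show that $e(\widehat W)/e^*\to1$ and $V(\widehat W-W^*)/V(W^*)\to0$ in probability. After scaling $\widehat W$, we have $b\ge e(\widehat W)$ for every $\theta\in\Theta$. If $e^*\to\infty$, the claim follows from (b). Since $V(\widehat W)\ge V(W^*)$, we also have
$$\varrho(\widehat W)\le\varrho(W^*)+\{V(\widehat W-W^*)/V(W^*)\}^{1/2}.$$
Under (A4) this tends to zero in probability. By (c), the smallest power is then at least
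$$\E\,\Phi\{-z_\gamma+e(\widehat W)\}-o(1)=\Phi(-z_\gamma+e^*)-o(1).$$
This proves the theorem. \hfill$\square$

\subsection*{Proof of Theorem \ref{th4}}
Fix $c_2\in(0,1]$ so small that $m=\lfloor c_2n\rfloor$ satisfies $m(2m+1)\le d$ for large $n$. Let $p=2m$ and $\cW=\{I_q\otimes W:W\succeq0\}$. Use \eqref{model} with $r=m$, and let $\mathcal S=\{\Sigma(\beta):\|\beta\|\le1/2\}$. Arrange $\theta$ as a $q\times p$ matrix, and let $\Theta$ consist of the matrices $(\Xi,0)$ with $\Xi\in\{\pm m^{-1/4}\}^{q\times m}$.

Let $W_{11}$ be the upper left block of $W$, which is also that of $F_\beta^TWF_\beta$. Averaging over signs gives
$$s(I_q\otimes W)\le qm^{-1/2}\tr W_{11}\le q\|W_{11}\|_F,$$
while $V(I_q\otimes W)\ge q\|W_{11}\|_F^2$. Equality holds throughout when $F_\beta^TWF_\beta=\diag(I_m,0)$. Hence $e^*=\sqrt{q/2}$ and $\varrho(W^*)=(qm)^{-1/2}$ for every $\beta$.

Let $R$ be the $q\times n$ matrix that has the column $g_\alpha/n_\alpha$ for each observation of sample $\alpha$. Then $RR^T=I_q$. The mean matrix $R^T(\Xi,0)$ is constant within samples and gives $\theta=(\Xi,0)$. Take $\Xi=0$ under $H_0$, and independent uniform signs under $H_1$. Under both, give $\beta$ i.i.d.\ $N(0,1/(25n))$ entries. By (F2), $\Sigma(\beta)\in\mathcal S$ with probability tending to one.

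The data matrix is $(R^T\Xi+X_2\beta+X_1,\,X_2)$. Given $X_2$ and $\Xi$, its first $m$ columns are independent with laws $N(R^T\Xi_j,I_n+A)$, where $A=X_2X_2^T/(25n)$ and $\Xi_j$ is the $j$th column of $\Xi$. With probability tending to one, $\|A\|\le1$ and $RAR^T\succeq(c_2/50)I_q$. On this event, the information matrix for $\Xi_j$ satisfies
$$R(I_n+A)^{-1}R^T\preceq I_q-\tfrac12RAR^T\preceq(1-\varepsilon)I_q,\qquad\varepsilon=c_2/100 .$$
The law of $X_2$ does not depend on $\Xi$. By sufficiency, outside an event of vanishing probability, the data can therefore be generated by randomization from the single observation $U=\sqrt{1-\varepsilon}\,\Xi+X_3$.

For this observation, the likelihood ratio of $H_1$ to $H_0$ is $\prod_{i,j}e^{-a^2/2}\cosh(aU_{ij})$, where $a^2=(1-\varepsilon)m^{-1/2}$. Use $\log\cosh y=y^2/2-y^4/12+O(y^6)$. Under $H_0$, the logarithm of the ratio converges in law to $N(-\sigma^2/2,\sigma^2)$, with $\sigma=(1-\varepsilon)\sqrt{q/2}$. By the Neyman--Pearson lemma and Le Cam's third lemma, every test of size at most $\gamma+o(1)$ has average power at most
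$$\Phi\{-z_\gamma+(1-\varepsilon)e^*\}+o(1).$$
The smallest power over $\Sigma\in\mathcal S$ and $\theta\in\Theta$ exceeds this average by at most $o(1)$. This proves the theorem. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amsel, N., Avi, P., Chen, T., Duman Keles, F., Hegde, C., Musco, C., Musco, C. and Persson, D. (2025). Query efficient structured matrix learning. arXiv:2507.19290.

Anderson, T. W. (1963). A test for equality of means when covariance matrices are unequal. \emph{Ann. Math. Statist.} 34, 671--672.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.

Cao, M., Qiu, Y. and Park, J. (2024). General linear hypothesis testing of high-dimensional mean vectors with unequal covariance matrices based on random integration. arXiv:2410.14120.

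Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

Chevet, S. (1978). S\'eries de variables al\'eatoires gaussiennes \`a valeurs dans $E\hat\otimes_\varepsilon F$. \emph{S\'eminaire sur la G\'eom\'etrie des Espaces de Banach 1977--1978}, Exp. 19.

Foucart, S. and Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser.

Gretton, A., Sriperumbudur, B., Sejdinovic, D., Strathmann, H., Balakrishnan, S., Pontil, M. and Fukumizu, K. (2012). Optimal kernel choice for large-scale two-sample tests. \emph{Adv. Neural Inf. Process. Syst.} 25.

Jiang, Y., Wang, X., Wen, C., Jiang, Y. and Zhang, H. (2024). Nonparametric two-sample tests of high dimensional mean vectors via random integration. \emph{J. Amer. Statist. Assoc.} 119, 701--714.

Krahmer, F., Mendelson, S. and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.} 67, 1877--1904.

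Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Li, H., Aue, A. and Paul, D. (2020). High-dimensional general linear hypothesis tests via non-linear spectral shrinkage. \emph{Bernoulli} 26, 2541--2571.

Liu, F., Xu, W., Lu, J., Zhang, G., Gretton, A. and Sutherland, D. J. (2020). Learning deep kernels for non-parametric two-sample tests. arXiv:2002.09116.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 1175--1194.

Srivastava, M. S., Katayama, S. and Kano, Y. (2013). A two sample test in high dimensional data. \emph{J. Multivariate Anal.} 114, 349--358.

Wang, P. (2026). Finite-sample calibration and power benchmarks in two-sample random-integration tests. arXiv:2611.00865.

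Wang, P. (2027). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. \emph{Biometrika} 109, 1117--1132.

Yang, S., Zheng, S. and Li, R. (2024). A new test for high-dimensional two-sample mean problems with consideration of correlation structure. \emph{Ann. Statist.} 52.

Zhang, J.-T., Zhou, B. and Guo, J. (2022). Linear hypothesis testing in high-dimensional heteroscedastic one-way MANOVA: a normal reference $L^2$-norm based test. \emph{J. Multivariate Anal.} 187.

Zhou, B., Guo, J. and Zhang, J.-T. (2017). High-dimensional general linear hypothesis testing under heteroscedasticity. \emph{J. Statist. Plann. Inference} 188, 36--54.

\endgroup
\end{document}
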